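\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\cc}{\mathrm{c.c.}}

\begin{document}

\title{Stability and instability for planar wave equations with delay in the nonlinear source and no geometric control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the damped wave equation in a smooth bounded planar domain with source $\mu u^m(t)+\nu u^m(t-\tau)$, $m\in\{3,5,7\}$, without assuming that the linear part is exponentially stable. Data are measured in a norm stronger than the energy norm, the sum of the energy norms of their unit spectral clusters. We prove that small data give global solutions tending to zero as soon as the linear semigroup decays on regular data like $t^{-3/(2m+1)}$. For this norm, no smaller exponent suffices. More precisely, if the boundary has positive curvature, the damping is comparable to $\operatorname{dist}(x,\partial\Omega)^\gamma$ and $\nu\ne0$, then, for every delay $\tau>0$, zero is stable if and only if $\gamma\le m+\frac12$. Above this threshold, and also when the damping vanishes near such a boundary, arbitrarily small data reach arbitrarily large energy. The instability is purely nonlinear, since the linearized equation is dissipative and contains no delay.
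\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^2$ be a bounded domain with $C^\infty$ boundary, let $a\in L^\infty(\Omega)$ be nonnegative, and let $\tau>0$, $\mu,\nu\in\R$ and $m\in\{3,5,7\}$. We consider real solutions of
\begin{equation}\label{p}
\left\{
\begin{array}{ll}
u_{tt}(t)-\Delta u(t)+a(x)u_t(t)=\mu u^m(t)+\nu u^m(t-\tau) & \text{in }\Omega\times(0,+\infty),\\
u=0 & \text{on }\partial\Omega\times(0,+\infty),\\
(u,u_t)=\Phi:=(f_0,\partial_tf_0) & \text{in }\Omega\times[-\tau,0].
\end{array}\right.
\end{equation}
Here $\Phi\in C([-\tau,0];\He)$, where $\He=H^1_0(\Omega)\times L^2(\Omega)$ has the norm $(\|\nabla u\|_2^2+\|v\|_2^2)^{1/2}$. Let $A=-\Delta$ with Dirichlet conditions. The operator $\A(u,v)=(v,-Au-av)$, with domain $D(A)\times H^1_0(\Omega)$, generates a contraction semigroup $S(t)$ on $\He$. We write $\jb{x}=1+|x|$.

Chellaoua, Boukhatem and Pignotti \cite{CBP} proved global existence and exponential decay for small solutions of abstract equations with a delayed source, including \eqref{p}. In the frictional case they assume an observability inequality, which for waves amounts to geometric control \cite{BLR} and makes $S(t)$ exponentially stable. Exponential stability is also the starting point of \cite{NP18,KP,PP}. Without delay, no such hypothesis is needed to keep small solutions small, because the energy does not increase. Our goal is to find out how much damping a delayed source actually requires.

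We use the following two assumptions, one at a time.

\medskip
\textbf{(A1)} The imaginary axis lies in the resolvent set of $\A$, and
\[
\|(i\omega-\A)^{-1}\|_{\mathcal L(\He)}\le C\jb{\omega}^{\beta}\quad\forall\,\omega\in\R,\qquad \beta:=\frac{2m+1}{3}.
\]

\textbf{(A2)} The outer boundary $\Gamma$ of $\Omega$ has positive curvature, and
\[
a(x)\le C\operatorname{dist}(x,\Gamma)^\gamma\quad\text{for some }\gamma>m+\tfrac12 .
\]

By \cite{BT}, (A1) is equivalent to $\|S(t)\A^{-1}\|=O(t^{-1/\beta})$. For a cubic source this is the rate $t^{-3/7}$. To measure the data, let $\Pi_n=\mathbf 1_{[n,n+1)}(\sqrt A)$ and set
\[
\|U\|_*=\sum_{n\ge0}\|\Pi_nU\|_{\He},\qquad \He_*=\{U\in\He:\|U\|_*<\infty\}.
\]
Then $D(A^{s+1/2})\times D(A^s)\subset\He_*\subset\He$ for $s>1/4$. We prove the following results.
\begin{itemize}
\item Under (A1), data that are small in $\He_*$ give global solutions which stay small in $\He_*$ and tend to zero in $\He$ (Theorem \ref{stab}).
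\item Under (A2), for every $\tau>0$ and $\nu\neq0$, there are data arbitrarily small in $\He_*$, hence in $\He$, whose solutions become arbitrarily large in $\He$ (Theorem \ref{instab}).
\item If $\partial\Omega$ has positive curvature and $a$ is comparable to $\operatorname{dist}(x,\partial\Omega)^\gamma$, these two cases cover all $\gamma>0$, the endpoint $\gamma=m+\frac12$ being stable (Theorem \ref{sharp}). In particular, the exponent in (A1) is optimal for data in $\He_*$.
\end{itemize}

The classical instabilities caused by delays in wave equations \cite{DLP,NP06} are linear and can be read from the spectrum. In \eqref{p}, the linearization at zero does not involve the delay. For the Duffing oscillator, it is known that a delayed restoring force acts as a negative damping and creates large oscillations \cite{DSR,Fiedler}. In a linearly damped oscillator, however, a superlinear term cannot destabilize the origin. Here it can, because the linear damping becomes arbitrarily weak on waves that glide along the boundary.

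Without geometric control, Joly and Laurent \cite{JL} proved large-data stabilization for undelayed defocusing equations. Their argument uses a monotone energy and an integrable linear decay rate, and we have neither. Robustness of polynomial stability under certain linear perturbations is studied in \cite{BP}. We know of no earlier stability threshold for a delayed nonlinear source without geometric control.

The threshold comes from a simple balance. A whispering gallery wave of frequency $\lambda$ lives within distance $\lambda^{-2/3}$ of the boundary, so it loses energy at the rate $\lambda^{-2\gamma/3}$. If it has unit energy and the phase $\lambda\tau$ is suitable, the delayed source feeds it at the rate $\lambda^{-\beta}$. The main difficulty is to justify this over times of order $\lambda^\beta$, in a domain without symmetry, while the same source may amplify other modes much faster. We do so by constructing a slowly modulated periodic wave whose error is smaller than $e^{-C\lambda^\beta}$ for every $C$.

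Several tools are borrowed. Whispering gallery quasimodes are classical \cite{BB}, and the modes of the disc were used in \cite{BGT} to prove an instability of the nonlinear Schr\"odinger flow. Profiles in a Wiener algebra come from nonlinear geometric optics \cite{JMR}. Sums over unit frequency intervals come from the theory of modulation spaces, see \cite{WH}. For the passage from spectral cluster bounds to $L^p$ resolvent bounds, see \cite{BSSY}. The restriction $m\le7$ is the range in which gallery waves saturate the $L^{m+1}$ cluster estimate of Smith and Sogge \cite{SS}. We do not know whether smallness in $\He$ alone suffices under (A1).

Section \ref{sec2} contains the linear estimates and the stability theorem. Section \ref{sec3} proves the instability theorem. In Section \ref{sec4} we apply both to concrete dampings.

\section{Polynomially damped systems: stability}\label{sec2}

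Function spaces are complexified when needed. We put $U=(u,u_t)$ and
\[
P(z)=z^2+za+A,\qquad \M f(t)=\mu f(t)+\nu f(t-\tau),
\]
so that the equation reads $P(\partial_t)u=\M(u^m)$. Solutions are understood through Duhamel's formula. We begin with local existence.

\begin{lemma}\label{local}
Problem \eqref{p} has a unique maximal solution, continuous in $\He$. It can be continued as long as it is bounded in $\He$. If $\mu\le0$, it is global.
\end{lemma}
\begin{proof}
The map $u\mapsto u^m$ is Lipschitz from bounded sets of $H_0^1$ to $L^2$. On successive intervals of length $\tau$, the delayed term is a known continuous $L^2$-valued function, so the usual semilinear theory applies. If $\mu\le0$, the energy identity bounds the solution on each such interval.
\end{proof}

\subsection{Linear estimates}

Set
\begin{equation}\label{exp}
p=m+1,\qquad p'=\frac pm,\qquad \delta=\frac13-\frac{2}{3p}\le\frac14,\qquad\text{so that}\quad \beta=m-p\delta .
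\end{equation}
Since $p\le8$, the theorem of Smith and Sogge \cite[(1.4)]{SS} and its dual form give
\begin{equation}\label{cluster}
\|\Pi_nf\|_p\le C\jb n^\delta\|\Pi_nf\|_2,\qquad \|\Pi_nf\|_2\le C\jb n^\delta\|f\|_{p'} .
\end{equation}
For $\omega\in\R$ and $\operatorname{Re}z>0$, let
\[
B_\omega=(A-\omega^2+i\jb\omega)^{-1},\qquad \|v\|_{(\omega)}=\|\nabla v\|_2+\jb\omega\|v\|_2,\qquad R(z)=P(z)^{-1}.
\]
The next lemma uses neither (A1) nor (A2).

\begin{lemma}\label{res}
Uniformly in $\omega\in\R$,
\begin{gather}
\|U\|_*\le C\big(\|U\|_\He+\|(\A-i\omega)U\|_\He\big),\qquad U\in D(\A),\label{star}\\
\|B_\omega g\|_{(\omega)}+\jb\omega^{1-\delta}\|B_\omega g\|_p\le C\|g\|_2,\label{B1}\\
\|B_\omega g\|_{(\omega)}\le C\jb\omega^\delta\|g\|_{p'},\qquad
\|B_\omega g\|_p\le C\jb\omega^{2\delta-1}\log(2+|\omega|)\|g\|_{p'}.\label{B2}
\end{gather}
If $z=\sigma+i\omega$ with $0\le\sigma\le1\le|\omega|$, then for $v\in D(A)$
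\begin{equation}\label{quasi}
\|v\|_{(\omega)}+|\omega|^{1-\delta}\|v\|_p+\|(v,zv)\|_*\le C\big(|\omega|\|v\|_2+\|P(z)v\|_2\big).
\end{equation}
If in addition $\sigma>0$, then
\begin{gather}
\|R(z)g\|_2\le(2\sigma|\omega|)^{-1}\|g\|_2,\label{R1}\\
\|R(z)g\|_{(\omega)}\le C\sigma^{-1}|\omega|^\delta\|g\|_{p'},\qquad
\|R(z)g\|_p\le C(\sigma^{-1}+\log|\omega|)|\omega|^{2\delta-1}\|g\|_{p'}.\label{R2}
\end{gather}
\end{lemma}
\begin{proof}
Let $\A_0$ be the skew-adjoint operator corresponding to $a=0$. On the range of $\Pi_n$ its spectrum lies in $\pm i[n,n+1)$. Hence
\[
\jb{n-|\omega|}\|\Pi_nU\|_\He\le C\big(\|\Pi_nU\|_\He+\|\Pi_n(\A_0-i\omega)U\|_\He\big).
\]
Since $\A-\A_0$ is bounded, the Cauchy--Schwarz inequality gives \eqref{star}.

For $x\in[n,n+1)$ we have $|x^2-\omega^2+i\jb\omega|\ge c(n+\jb\omega)\jb{n-|\omega|}$. By orthogonality and \eqref{cluster},
\[
\|B_\omega g\|_{(\omega)}^2\le C\sum_n\frac{\|\Pi_ng\|_2^2}{\jb{n-|\omega|}^2},\qquad
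\|B_\omega g\|_p\le C\sum_n\frac{(n+\jb\omega)^{\delta-1}\|\Pi_ng\|_2}{\jb{n-|\omega|}} .
\]
Cauchy--Schwarz gives \eqref{B1}. Inserting the second estimate of \eqref{cluster} and using $2\delta\le\frac12$ gives \eqref{B2}.

Now write $P(z)=B_\omega^{-1}+E$, where $\|E\|_{\mathcal L(L^2)}\le C|\omega|$. The identities
\[
v=B_\omega(P(z)v-Ev),\qquad (\A-i\omega)(v,zv)=\sigma(v,zv)-(0,P(z)v)
\]
yield \eqref{quasi}. Estimate \eqref{R1} follows from
$\operatorname{Im}\langle P(z)v,v\rangle=\omega\int_\Omega(2\sigma+a)|v|^2$. Finally,
\[
R(z)g=B_\omega g-R(z)EB_\omega g,\qquad \|EB_\omega g\|_2\le C|\omega|^\delta\|g\|_{p'} .
\]
We obtain \eqref{R2} by applying \eqref{B2} to the first term and \eqref{quasi}, \eqref{R1} to the second.
\end{proof}

We now decompose in the time frequency. Fix $\varphi\in C_c^\infty(-1,1)$ with $\sum_{n\in\Z}\varphi(\cdot-n)=1$, and write $f_n=\varphi(-i\partial_t-n)f$. We abbreviate $L^r(\R;Y)$ to $L^rY$. If the Fourier transform of $f$ is supported in $[n-1,n+1]$, Bernstein's inequalities state that
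\begin{equation}\label{bern}
\|f\|_{L^rY}\le C\|f\|_{L^1Y},\qquad \|(\partial_t-in)f\|_{L^rY}\le C\|f\|_{L^rY},\qquad 1\le r\le\infty .
\end{equation}
Let $r_1=\beta/(1-2\delta)$ and $r_2=\beta/(1-\delta)$. Both exceed $2$, and by \eqref{exp}
\begin{equation}\label{holder}
\frac1{r_1}+\frac{m-1}{r_2}=1 .
\end{equation}
Let $X$ be the Banach space of functions $v$, vanishing for $t<0$, such that $V=(v,v_t)$ is continuous and bounded in $\He$ and
\[
\|v\|_X=\sum_{n\in\Z}\Big(\|V_n\|_{L^\infty\He_*}+\jb n^\delta\|v_n\|_{L^{r_1}L^p}+\|v_n\|_{L^{r_2}L^p}\Big)<\infty .
\]
For forcing terms we use the two norms
\[
\|F\|_{N_1}=\sum_n\|F_n\|_{L^1L^2},\qquad
\|F\|_{N_2}=\sum_n\Big(\jb n^\delta\|F_n\|_{L^1L^{p'}}+\|F_n\|_{L^\infty L^2}\Big).
\]
If $F\in L^\infty L^2$ vanishes for $t<0$, we denote by $v=\mathcal GF$ the solution of $P(\partial_t)v=F$ that vanishes for $t<0$.

\begin{pro}\label{lin}
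Assume (A1). If $\|F\|_{N_j}<\infty$, where $j=1$ or $2$, then $v=\mathcal GF$ satisfies $\|v\|_X\le C\|F\|_{N_j}$, and $V(t)\to0$ in $\He$ as $t\to+\infty$.
\end{pro}
\begin{proof}
Let $f\in L^1L^2$ have Fourier support in $[n-1,n+1]$. For $\sigma\ge0$ put
\[
W^\sigma(t)=\int_{-\infty}^te^{-\sigma(t-s)}S(t-s)(0,f(s))\,ds,\qquad W^0=(w,w_t).
\]
Then $\|W^0\|_{L^\infty\He}\le\|f\|_{L^1L^2}$. For $\sigma>0$,
\[
\|W^\sigma\|_{L^2\He}\le(2\sigma)^{-1/2}\|f\|_{L^1L^2},\qquad
\widehat{W^\sigma}(\omega)=(\sigma+i\omega-\A)^{-1}(0,\hat f(\omega)).
\]
By (A1) and the compact support of $\hat f$, the last formula extends to $\sigma=0$. Thus
\[
\widehat{W^0}(\omega)=\big(I+\sigma(i\omega-\A)^{-1}\big)\widehat{W^\sigma}(\omega).
\]
Take $\sigma=\jb n^{-\beta}$. Plancherel's theorem, (A1) and interpolation give
\begin{equation}\label{lr1}
\|W^0\|_{L^r\He}\le C\jb n^{\beta/r}\|f\|_{L^1L^2},\qquad 2\le r\le\infty .
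\end{equation}
Write $P(\partial_t)=B_n^{-1}+\Lambda_n$, with $\Lambda_n=\partial_t^2+n^2+a\partial_t-i\jb n$. By \eqref{bern},
\[
\|\Lambda_nw\|_{L^rL^2}\le C\jb n\|w\|_{L^rL^2}\le C\|W^0\|_{L^r\He}.
\]
Since $w=B_n(f-\Lambda_nw)$, estimate \eqref{B1} gives
\begin{equation}\label{lr2}
\|w\|_{L^rL^p}\le C\jb n^{\delta-1+\beta/r}\|f\|_{L^1L^2}.
\end{equation}
The exponent here is $-\delta$ for $r=r_1$ and $0$ for $r=r_2$.

If $j=1$, we apply these bounds to $f=F_n$, for which $w=v_n$.

If $j=2$, set $c_n=\jb n^\delta\|F_n\|_{L^1L^{p'}}$ and $y=B_nF_n$. This function is smooth with values in $D(A)$, decays rapidly as $t\to-\infty$, and satisfies $P(\partial_t)y=F_n+\Lambda_ny$. Hence $v_n=y-w$, where $w$ corresponds to $f=\Lambda_ny$. By \eqref{B2} and \eqref{bern},
\[
\|\Lambda_ny\|_{L^1L^2}+\|(y,y_t)\|_{L^r\He}\le Cc_n,\qquad
\|y\|_{L^rL^p}\le C\jb n^{\delta-1}\log(2+|n|)\,c_n .
\]
So $V_n$ satisfies \eqref{lr1}, and $v_n$ satisfies \eqref{lr2} for $r=r_1,r_2$, with $c_n$ in place of $\|f\|_{L^1L^2}$.

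In both cases $(\A-in)V_n=(\partial_t-in)V_n-(0,F_n)$. Therefore, by \eqref{star},
\[
\|V_n\|_{L^\infty\He_*}\le C\big(\|V_n\|_{L^\infty\He}+\|F_n\|_{L^\infty L^2}\big).
\]
Summing over $n$ proves the estimate. Each $V_n$ belongs to $L^2\He$ and has compact Fourier support, so it tends to zero at infinity. The same holds for the uniformly convergent sum $V=\sum V_n$.
\end{proof}

\subsection{Global existence and asymptotic stability}

\begin{theorem}\label{stab}
Let $m\in\{3,5,7\}$, $\tau>0$ and $\mu,\nu\in\R$, and assume (A1). There exist $\rho,C>0$ such that, if
\[
\epsilon:=\max_{s\in[-\tau,0]}\|\Phi(s)\|_\He+\|\Phi(0)\|_*\le\rho,
\]
then the solution of \eqref{p} is global and
\[
\sup_{t\ge0}\|U(t)\|_*\le C\epsilon,\qquad \lim_{t\to+\infty}\|U(t)\|_\He=0 .
\]
\end{theorem}
\begin{proof}
Fix smooth functions $\chi,\zeta$ on $\R$ such that $\chi=0$ for $t\le\tau+1$, $\chi=1$ for $t\ge\tau+2$, $\zeta=1$ for $t\le\frac12$ and $\zeta=0$ for $t\ge1$.

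\emph{Step 1: the nonlinear term.} We claim that
\begin{equation}\label{multi}
\|\chi\M(v^{(1)}\cdots v^{(m)})\|_{N_2}\le C\prod_{j=1}^m\|v^{(j)}\|_X .
\end{equation}
The product $v^{(1)}_{n_1}\cdots v^{(m)}_{n_m}$ contributes only to indices $n$ with $|n-\sum n_j|\le m+1$. For these, $\jb n\le C\max\jb{n_j}$. Put a factor with the largest $|n_j|$ in $L^{r_1}L^p$ and the others in $L^{r_2}L^p$. By \eqref{holder}, this bounds the weighted $L^1L^{p'}$ norm. The $L^\infty L^2$ norm is bounded using $H_0^1\subset L^{2m}$. Finally, $\M$ is bounded for the norm $N_2$, and so is multiplication by $\chi$, because $\|\chi_n\|_\infty\le C\jb n^{-2}$. Summing proves \eqref{multi}.

\emph{Step 2: the initial layer.} For small $\rho$, the solution exists on $[-\tau,\tau+2]$ and satisfies $\|U\|_\He\le2\epsilon$ there. Let $F=\M(u^m)$. The inequality $\|f\|_3\le C\|f\|_2^{2/3}\|\nabla f\|_2^{1/3}$ shows that $u\in C^{2/3}([-\tau,\tau+2];L^3)$. By H\"older's and Sobolev's inequalities,
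\[
\|F\|_{C^{2/3}([0,\tau+2];L^2)}\le C\epsilon .
\]
Let $y$ solve $P(\partial_t)y=F(0)$ with data $\Phi(0)$. Thus
\[
(y,y_t)=\Psi+S(t)(\Phi(0)-\Psi),\qquad \Psi=(A^{-1}F(0),0)\in D(\A).
\]
Decompose $\Phi(0)-\Psi=\sum_{k\in\Z}\Psi^k$ by the spectral projections $\mathbf 1_{[k,k+1)}(-i\A_0)$. Then
\[
\sum_k\|\Psi^k\|_\He\le C\epsilon,\qquad \|(\A-ik)S(t)\Psi^k\|_\He\le C\|\Psi^k\|_\He .
\]
In particular, $e^{-ikt}S(t)\Psi^k$ has $C^1$ norm at most $C\|\Psi^k\|_\He$ as an $\He$-valued function. Also, by \eqref{star},
\begin{equation}\label{ybound}
\|(y,y_t)(t)\|_*+\|(0,y(t))\|_*\le C\epsilon,\qquad t\ge0 .
\end{equation}
Define $F^0=0$ for $t<0$, and
\[
F^0=\big[(1-\chi)F-\zeta F(0)-(\zeta''+a\zeta')y\big]-2\zeta'y_t\qquad\text{for }t\ge0 .
\]
We claim that $\|F^0\|_{N_1}\le C\epsilon$. If $f$ is supported in a fixed compact interval, then
\begin{equation}\label{wiener}
\|f\|_{N_1}\le C\sum_n\|\hat f\|_{H^1(n-1,n+1;L^2)}
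\le C\big(\|f\|_{H^{3/5}(\R;L^2)}+\|tf\|_{H^{3/5}(\R;L^2)}\big)\le C\|f\|_{C^{2/3}(\R;L^2)} .
\end{equation}
This applies to the bracket in $F^0$, which vanishes at $t=0$. The term $\zeta'y_t$ has the form $\sum_ke^{ikt}f^k$, with $f^k$ supported in $[\frac12,1]$ and $\|f^k\|_{C^1(\R;L^2)}\le C\|\Psi^k\|_\He$. Multiplication by $e^{ikt}$ preserves the norm $N_1$, so \eqref{wiener} proves the claim.

\emph{Step 3: conclusion.} Let $v=u-\zeta y$ for $t\ge0$ and $v=0$ for $t<0$. Then $v$ has zero Cauchy data at $t=0$, and $v=u$ for $t\ge1$. As long as $u$ exists, we therefore have
\[
v=\mathcal GF^0+\mathcal G\big(\chi\M(v^m)\big).
\]
By Proposition \ref{lin} and \eqref{multi}, the right-hand side defines a contraction of a ball of radius $C\epsilon$ in $X$, provided $\rho$ is small. By Gr\"onwall's inequality in $\He$, its fixed point agrees with $v$ on the interval of existence. Lemma \ref{local} shows that $u$ is global. The bound and the decay follow from Proposition \ref{lin} and \eqref{ybound}.
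\end{proof}

\section{Weak damping near a convex boundary: instability}\label{sec3}

In this section we assume (A2) and $\nu\neq0$. We denote the length of $\Gamma$ by $L$.

\subsection{Whispering gallery quasimodes}

Besides the classical quasimodes, we need to know that the nonlinearity has only one resonant component on them. This is the content of \eqref{nonres} below.

\begin{pro}\label{qm}
There exist $c_0>0$, a sequence $\lambda\to+\infty$ with $\nu e^{-i\lambda\tau}\to i|\nu|$, and functions $\phi=\phi_\lambda\in D(A)$ such that
\begin{equation}\label{phi}
\|\phi\|_2^2\to L,\qquad \|\phi\|_p\le C\lambda^\delta,\qquad \|P(i\lambda)\phi\|_2=o(\lambda^{1-\beta}).
\end{equation}
Moreover, the functions
\[
g_l=\lambda^{-(m-1)/3}\phi^{(m+l)/2}\,\bar\phi^{\,(m-l)/2},\qquad l=1,3,\dots,m,
\]
are bounded in $L^2$, and there are $H_l\in D(A)$ with $\|H_l\|_2\le C/\lambda$ such that, in $L^2$,
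\begin{equation}\label{nonres}
g_1=c_0\phi+P(i\lambda)H_1+o(1),\qquad g_l=P(il\lambda)H_l+o(1)\quad(l\ge3).
\end{equation}
\end{pro}
\begin{proof}
\emph{Step 1: the boundary layer.} Let $s\in\R/L\Z$ be arclength on $\Gamma$, $\kappa(s)>0$ the curvature and $y$ the distance to $\Gamma$. Near $\Gamma$,
\[
-\Delta=-\partial_y^2+\frac{\kappa}{1-\kappa y}\partial_y-\frac1{(1-\kappa y)^2}\partial_s^2-\frac{\kappa'y}{(1-\kappa y)^3}\partial_s .
\]
Let $-\alpha_1>-\alpha_2>\cdots$ be the zeros of the Airy function, and put
\[
\vartheta=\tfrac12\alpha_1(2\kappa)^{2/3},\qquad \Theta(s)=h^{-3}s-h^{-1}\int_0^s\vartheta .
\]
For large integers $k$, choose the small parameter $h>0$ so that $\Theta(L)=2\pi k$.

Let $\mathcal S$ be the space of smooth functions $b(s,Y)$ on $(\R/L\Z)\times[0,\infty)$ that decay rapidly in $Y$ with all derivatives. Let $\mathcal S_0$ be the subspace where $b(s,0)=0$. With a cutoff $\chi_0$ equal to one near $y=0$ and supported in a thin collar, define
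\[
J_lb=h^{-1}\chi_0(y)e^{il\Theta(s)}b(s,y/h^2).
\]
For fixed $b\in\mathcal S$,
\begin{equation}\label{Jb}
\|J_lb\|_2^2\to\iint|b|^2\,dY\,ds,\qquad \|J_lb\|_p=O(h^{-3\delta}),\qquad \|aJ_lb\|_2=O(h^{2\gamma}).
\end{equation}
For $b\in\mathcal S_0$ and every $N$, Taylor expansion in $y=h^2Y$ gives
\begin{equation}\label{expand}
h^4(A-l^2h^{-6})J_lb=\sum_{j<N}h^jJ_l(\Lo_{l,j}b)+O_{L^2}(h^N).
\end{equation}
The $\Lo_{l,j}$ are differential operators whose coefficients are smooth in $s$ and polynomial in $Y$. The first two are
\[
\Lo_{l,0}=-\partial_Y^2+2l^2(\kappa Y-\vartheta),\qquad \Lo_{l,1}=-2il\partial_s .
\]
For fixed $s$, the Dirichlet eigenvalues of $\Lo_{l,0}$ on the half-line are
\[
(2\kappa)^{2/3}l^{4/3}(\alpha_q-l^{2/3}\alpha_1),\qquad q\ge1 .
\]
The first six values of $\alpha_q$, truncated to three decimals, are \cite[\S9.9]{NIST}
\[
2.338,\quad4.087,\quad5.520,\quad6.786,\quad7.944,\quad9.022 .
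\]
For $l=3,5,7$, the number $l^{2/3}\alpha_1$ equals $4.86\ldots$, $6.83\ldots$, $8.55\ldots$ respectively. Hence $\Lo_{l,0}$ is invertible for these $l$. For $l=1$, its kernel is spanned by a real function $\psi(s,\cdot)$, with $\psi\in\mathcal S_0$ and $\int_0^\infty\psi^2\,dY=1$.

The dilation $Y\mapsto(2\kappa)^{1/3}Y$ turns $\Lo_{l,0}$ into a multiple of an Airy operator independent of $s$. Its inverse, taken on the orthogonal complement of $\psi$ when $l=1$, therefore preserves smoothness and rapid decay.

We shall use the following consequence. If $g\in\mathcal S$ and $\iint g\psi=0$, there are a smooth periodic function $f(s)$ and $\tilde b\in\mathcal S_0$ such that
\begin{equation}\label{solve}
\Lo_{1,1}(f\psi)+\Lo_{1,0}\tilde b=g .
\end{equation}
Indeed, $\int\psi\,\partial_s\psi\,dY=0$, so the solvability condition for $\tilde b$ is $-2if'=\int g\psi\,dY$. This equation has a periodic solution.

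\emph{Step 2: the quasimode.} We construct polynomials in $h$, namely $b=\psi+O(h)$ with coefficients in $\mathcal S_0$ and $\varepsilon=O(h^2)$ with complex coefficients, such that formally
\[
\Big(\sum_{i\ge0}h^i\Lo_{1,i}-\varepsilon\Big)b=h^jg+O(h^{j+1})\qquad\text{for some }g\in\mathcal S .
\]
For $j=2$, take $\varepsilon=0$ and $b=\psi+hb_1$, where $\Lo_{1,0}b_1=-\Lo_{1,1}\psi$. To pass from $j\ge2$ to $j+1$, set $\varepsilon_j=L^{-1}\iint g\psi$ and solve \eqref{solve} with right-hand side $g-\varepsilon_j\psi$. Then replace $\varepsilon$ by $\varepsilon+h^j\varepsilon_j$ and $b$ by $b-h^{j-1}f\psi-h^j\tilde b$.

We stop at $j=17$ and set $\phi=J_1b$. Then $\|\phi\|_2^2\to L$ and
\[
\|(A-h^{-6}-h^{-4}\varepsilon)\phi\|_2=O(h^{13}).
\]
As $A$ is self-adjoint, $h^{-4}\operatorname{Im}\varepsilon=O(h^{13})$. Define $\lambda>0$ by $\lambda^2=h^{-6}+h^{-4}\operatorname{Re}\varepsilon$, so that $\lambda=h^{-3}+O(h)$. Now \eqref{phi} follows from \eqref{Jb}, because $\beta\le5$ and $2\gamma>3\beta$.

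\emph{Step 3: the correctors.} We have $g_l=J_l(\psi^m)+O_{L^2}(h)$. For $l\ge3$, take $H_l=h^4J_l(\Lo_{l,0}^{-1}\psi^m)$. For $l=1$, let $c_0=L^{-1}\iint\psi^{m+1}>0$, solve \eqref{solve} with $g=\psi^m-c_0\psi$, and take $H_1=J_1(h^3f\psi+h^4\tilde b)$. Then \eqref{nonres} follows from \eqref{Jb}, \eqref{expand} and $\lambda^2-h^{-6}=O(h^{-2})$.

\emph{Step 4: the phase.} The condition $\Theta(L)=2\pi k$ gives $\lambda\tau=d_1k+d_2k^{1/3}+o(1)$, with $d_2>0$. For each integer $j\ne0$,
\[
\sum_{k\le N}e^{ij(d_1k+d_2k^{1/3})}=O(N^{2/3}).
\]
This follows from summation by parts if $jd_1\notin2\pi\Z$, and from comparison with an integral otherwise. By Weyl's criterion, $\lambda\tau$ is equidistributed modulo $2\pi$. So a subsequence satisfies $\nu e^{-i\lambda\tau}\to i|\nu|$.
\end{proof}

\subsection{Growth of the energy}

\begin{theorem}\label{instab}
Let $m\in\{3,5,7\}$, $\tau>0$, $\mu\in\R$ and $\nu\ne0$, and assume (A2). For every $\epsilon>0$ there are a real datum $\Phi$ and a time $t_1>0$ such that the solution of \eqref{p} exists on $[0,t_1]$ and
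\[
\sup_{s\in[-\tau,0]}\|\Phi(s)\|_*\le\epsilon,\qquad \|U(t_1)\|_\He\ge\frac1\epsilon .
\]
\end{theorem}
\begin{proof}
Fix $\epsilon\in(0,1)$. All limits are taken along the sequence of Proposition \ref{qm}. Put $T=\lambda^\beta$ and $\varrho=\lambda^{\delta-1}$. By \eqref{exp},
\begin{equation}\label{scales}
T\lambda^{2\delta-1}=\varrho^{1-m},\qquad T\lambda^\delta=\varrho^{-m}.
\end{equation}
We look for an approximate solution $v(t/T,\lambda t)$, where the profile $v(\eta,\theta)$ is $2\pi$-periodic in $\theta$. On profiles, $\partial_t$ becomes $D=T^{-1}\partial_\eta+\lambda\partial_\theta$, and
\[
\M v(\eta,\theta)=\mu v(\eta,\theta)+\nu v(\eta-\tau/T,\theta-\lambda\tau).
\]

\emph{Step 1: the leading term.} Let $c_1=c_0\binom{m}{(m+1)/2}$, and let $Z$ solve
\begin{equation}\label{ode}
2iZ'=c_1(\mu+i|\nu|)|Z|^{m-1}Z,\qquad Z(0)=\epsilon .
\end{equation}
Then $(|Z|^2)'=c_1|\nu||Z|^{m+1}$. So $Z$ is real analytic on an interval $(-\infty,\eta_*)$, and $|Z|\to\infty$ as $\eta\to\eta_*$. Choose $\eta_1$ with $|Z(\eta_1)|=1/\epsilon$, and let $I=[-1,\eta_1]$.

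Call a family of functions $b(\eta)$ \emph{admissible} if the supports lie in a fixed compact set and $|b^{(j)}|\le C^{j+1}(j!)^{10/9}$ for all $j$, uniformly in the family. This Gevrey condition is preserved by products, derivatives, bounded translations and difference quotients. For each real $K$, it implies that the Fourier transform of $e^{-K\eta}b$ is $O(e^{-c|\xi|^{9/10}})$.

Fix a real admissible cutoff $\chi$, equal to one near $I$ and supported in $(-\infty,\eta_*)$. From now on we write $Z$ for $\chi Z$, so that \eqref{ode} holds on $I$. With $\cc$ denoting the complex conjugate, set
\[
v^0=\lambda^{-1}Z(\eta)e^{i\theta}\phi+\cc,\qquad
Z_l=\binom{m}{(m+l)/2}Z^{(m+l)/2}\bar Z^{(m-l)/2}.
\]
A direct computation gives
\begin{align*}
T\,\M((v^0)^m)&=\sum_{l=1,3,\dots,m}\big(\mu Z_l(\eta)+\nu e^{-il\lambda\tau}Z_l(\eta-\tau/T)\big)e^{il\theta}g_l+\cc,\\
T\,P(D)v^0&=e^{i\theta}\Big(2iZ'\phi+\frac T\lambda ZP(i\lambda)\phi+\frac{Z'}{\lambda}a\phi+\frac{Z''}{\lambda T}\phi\Big)+\cc
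\end{align*}
Define
\[
F^0=\M((v^0)^m)-P(D)v^0-T^{-1}\Big[\big(c_0(\mu+i|\nu|)Z_1-2iZ'\big)e^{i\theta}\phi+\cc\Big].
\]
The bracket vanishes for $\eta\in I$. By Proposition \ref{qm}, $F^0$ is a finite sum of terms of the following form and their conjugates:
\begin{equation}\label{terms}
T^{-1}b(\eta)e^{il\theta}g,\qquad \|g\|_2\le C,\quad \|g-P(il\lambda)H\|_2=o(1),\quad\|H\|_2\le C/\lambda .
\end{equation}
Here $l\in\{1,3,\dots,m\}$, the family $b=b_\lambda$ is admissible, and $H$ is either $H_l$ or $0$.

\emph{Step 2: a truncated inverse.} For $K\in\R$, $j\in\{0,1\}$ and a spatial norm $Y$, we write
\[
v=\sum_{l\in\Z}\int_\R\hat v(l,\xi)e^{(K+i\xi)\eta+il\theta}d\xi,\qquad
|v|_{K,j,Y}=\sum_l\jb l^j\int_\R e^{|\xi|^{7/8}}\|\hat v(l,\xi)\|_Y\,d\xi .
\]
The weights are submultiplicative. Hence
\begin{equation}\label{alg}
|vw|_{K+K',j,L^q}\le|v|_{K,j,L^{q_1}}|w|_{K',j,L^{q_2}},\qquad \frac1q=\frac1{q_1}+\frac1{q_2}.
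\end{equation}
Let $K\ge1$. It will be fixed before $\lambda$ is taken large. In the above representation, $D$ and $\M$ are the multipliers
\[
z=\frac KT+i\omega,\quad\text{with }\omega=l\lambda+\frac\xi T,\qquad\text{and}\qquad \mu+\nu e^{-\tau z}.
\]
Thus $\M$ has norm at most $|\mu|+|\nu|$.

On profiles containing only odd $l$, let $\mathcal R$ be the multiplier $\mathbf 1_{\{|\xi|\le\lambda T/2\}}R(z)$. It preserves real profiles. On its support, $|l|\lambda/2\le|\omega|\le2|l|\lambda$. By \eqref{R2} and \eqref{scales}, for large $\lambda$,
\begin{equation}\label{RR}
|\mathcal RG|_{K,1,L^p}\le\frac{C_0}K\varrho^{1-m}|G|_{K,1,L^{p'}},\qquad
|\mathcal RG|_{K,0,(\omega)}\le C_0\varrho^{-m}|G|_{K,1,L^{p'}},
\end{equation}
where $C_0$ is independent of $K$ and $\lambda$. In the second estimate, the norm $\|\cdot\|_{(\omega)}$ is taken with $\omega=\omega(l,\xi)$.

For $F^0$ we have a better bound. Consider a term \eqref{terms} and let $|\xi|\le\lambda T/2$. Since
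\[
P(z)-P(il\lambda)=(z-il\lambda)(z+il\lambda+a),
\]
we have $\|g-P(z)H\|_2\le o(1)\jb\xi$, uniformly in $\xi$. By \eqref{R1}, the function
\[
f=T^{-1}R(z)g=T^{-1}H+T^{-1}R(z)(g-P(z)H)
\]
satisfies $|\omega|\|f\|_2+\|P(z)f\|_2\le o(1)\jb\xi$. Apply \eqref{quasi} and integrate, using the admissibility of $b$. For each fixed $K$, this gives
\begin{equation}\label{small}
|\mathcal RF^0|_{K,1,L^p}=o(\varrho),\qquad |\mathcal RF^0|_{K,0,(\omega)}+|F^0|_{K,0,L^2}=o(1).
\end{equation}

\emph{Step 3: the correction.} Let $\mathcal N(w)=\chi\,[(v^0+w)^m-(v^0)^m]$. We solve
\begin{equation}\label{fix}
w=\mathcal RG,\qquad G=\M\mathcal N(w)+F^0,
\end{equation}
among real profiles with only odd harmonics. This class is preserved because $m$ is odd.

By \eqref{phi}, $|v^0|_{0,1,L^p}\le C\varrho$. We apply \eqref{alg} to each term $\chi(v^0)^{m-j}w^j$, using the exponent $0$ for $v^0$, the exponent $K$ for $w$, and the exponent $-(j-1)K$ for $\chi$. On the ball $|w|_{K,1,L^p}\le r\varrho$, with $r\le1$, we obtain
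\[
|\mathcal N(w)-\mathcal N(\tilde w)|_{K,1,L^{p'}}\le(C_1+C_Kr)\varrho^{m-1}|w-\tilde w|_{K,1,L^p}.
\]
The constant $C_1$ comes from $j=1$ and does not depend on $K$.

Fix $K\ge1$ with $K\ge4C_0C_1(|\mu|+|\nu|)$, and then fix $r$ with $C_Kr\le C_1$. By \eqref{RR} and \eqref{small}, for large $\lambda$ the map in \eqref{fix} is a $\frac12$-contraction of this ball. Its fixed point satisfies $|w|_{K,1,L^p}=o(\varrho)$.

It follows that $|\mathcal N(w)|_{K,1,L^{p'}}=o(\varrho^m)$. The second estimates in \eqref{RR} and \eqref{small} then give $|w|_{K,0,(\omega)}=o(1)$. By Sobolev's embedding and $\|\nabla\phi\|_2\le C\lambda$, we have $|w|_{K,0,L^{2m}}=o(1)$ and $|v^0|_{0,0,L^{2m}}=O(1)$. Using \eqref{alg} and then \eqref{quasi}, we conclude that
\begin{equation}\label{wsmall}
|G|_{K,0,L^2}=o(1),\qquad |(w,Dw)|_{K,0,\He_*}=o(1).
\end{equation}

\emph{Step 4: the approximate solution.} Let $t_1=\eta_1T$, and put
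\[
\tilde u(t)=(v^0+w)(t/T,\lambda t),\qquad \tilde U=(\tilde u,\tilde u_t).
\]
By \eqref{wsmall}, $\tilde U$ is continuous in $\He_*$, and the contribution of $w$ to it is $o(1)$, uniformly on $[-\tau,t_1]$. By \eqref{quasi} and \eqref{star}, $\|(\phi,i\lambda\phi)\|_*+\|(0,\phi)\|_*\le C\lambda$. Also $\|(A-\lambda^2)\phi\|_2\le C\lambda$, so $\|\nabla v^0\|_2^2=\lambda^2\|v^0\|_2^2+o(1)$. Therefore, uniformly on $[-\tau,t_1]$,
\begin{equation}\label{size}
\|\tilde U(t)\|_*\le C_2|Z(t/T)|+o(1),\qquad \|\tilde U(t)\|_\He^2=4L|Z(t/T)|^2+o(1),
\end{equation}
with $C_2$ independent of $\epsilon$.

Let $G^\sharp$ be the part of $G$ with $|\xi|>\lambda T/2$, so that $P(D)w=G-G^\sharp$. Since $\chi=1$ on $I$ and \eqref{ode} holds there,
\[
P(\partial_t)\tilde u=\M(\tilde u^m)-G^\sharp(t/T,\lambda t),\qquad 0\le t\le t_1 .
\]
This holds in the sense of Duhamel's formula, because by \eqref{wsmall} the function $w(t/T,\lambda t)$ is an absolutely convergent superposition of classical solutions of the forced linear equation. The weight in our norm gives
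\[
\|G^\sharp(t/T,\lambda t)\|_2\le e^{K\eta_1}e^{-(\lambda T/2)^{7/8}},\qquad 0\le t\le t_1 .
\]

\emph{Step 5: the exact solution.} Let $U$ solve \eqref{p} with $\Phi=\tilde U|_{[-\tau,0]}$. By \eqref{size}, $\tilde U$ is bounded in $\He$ on $[-\tau,t_1]$, independently of $\lambda$. As long as $t\le t_1$ and $\|U-\tilde U\|_\He\le1$, Duhamel's formula and Gr\"onwall's inequality give
\[
\|U(t)-\tilde U(t)\|_\He\le CT\exp\big(CT-(\lambda T/2)^{7/8}\big).
\]
The right-hand side tends to zero, since
\[
\frac{(\lambda T)^{7/8}}T=\lambda^{(7-\beta)/8}\ge\lambda^{1/4}.
\]
Thus, for large $\lambda$, the solution exists on $[0,t_1]$. By \eqref{size}, it satisfies $\sup\|\Phi\|_*\le2C_2\epsilon$ and $\|U(t_1)\|_\He\ge\sqrt L/\epsilon$. As $\epsilon$ was arbitrary, the theorem follows.
\end{proof}

\section{Examples}\label{sec4}

\subsection{Damping that degenerates at the boundary}

Let $d(x)=\operatorname{dist}(x,\partial\Omega)$. We first estimate the resolvent. No convexity is needed for this.

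\begin{pro}\label{deg}
If $a\ge c\,d^\gamma$ with $c>0$ and $\gamma>1$, then the imaginary axis lies in the resolvent set of $\A$ and $\|(i\omega-\A)^{-1}\|\le C\jb\omega^{2\gamma/3}$.
\end{pro}
\begin{proof}
The operator $\A$ has compact resolvent. It has no eigenvalue on the imaginary axis, since $a>0$ almost everywhere and $A$ is invertible. By \cite[Proposition 2.4]{AL}, the stated bound is equivalent to
\begin{equation}\label{goal}
\|v\|_2\le C\omega^{2\gamma/3-1}\|P(i\omega)v\|_2\qquad\text{for }v\in D(A)\text{ and large }\omega>0 .
\end{equation}
Let $\tilde d\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to $d$ near $\partial\Omega$. Put $b=\tilde d^{\,2}/2$ and $f=(A-\omega^2)v$. Since $v$ and $\nabla b$ vanish on $\partial\Omega$, integration by parts gives
\begin{align*}
\operatorname{Re}\int f\,(2\nabla b\cdot\nabla\bar v+\bar v\Delta b)&=2\int\nabla^2b(\nabla v,\nabla\bar v)-\frac12\int|v|^2\Delta^2b,\\
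\operatorname{Re}\int f\,\tilde d\,\bar v&=\int\tilde d\,|\nabla v|^2-\omega^2\int\tilde d\,|v|^2-\frac12\int|v|^2\Delta\tilde d .
\end{align*}
As $\nabla^2b=\nabla\tilde d\otimes\nabla\tilde d+\tilde d\,\nabla^2\tilde d$, these identities imply
\[
\|\nabla\tilde d\cdot\nabla v\|_2^2\le C\Big(\omega^2\int d\,|v|^2+\|v\|_2^2+\|f\|_2^2\Big).
\]
Poincar\'e's inequality along the normals in the layer $\{d<\omega^{-2/3}\}$ gives
\[
\|v\|_2^2\le C\omega^{-4/3}\|\nabla\tilde d\cdot\nabla v\|_2^2+\omega^{2/3}\int d\,|v|^2 .
\]
Combine the two estimates, and use $Cx\le\frac12+C'x^\gamma$ with $x=\omega^{2/3}d$. For large $\omega$ we get
\[
\|v\|_2^2\le C\omega^{2\gamma/3}\int a|v|^2+C\omega^{-4/3}\|f\|_2^2 .
\]
If $g=P(i\omega)v$, then $f=g-i\omega av$ and $\omega\int a|v|^2\le\|g\|_2\|v\|_2$. Hence
\[
\|v\|_2^2\le C\omega^{2\gamma/3-1}\|g\|_2\|v\|_2+C\omega^{-4/3}\|g\|_2^2,
\]
which implies \eqref{goal}.
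\end{proof}

\begin{theorem}\label{sharp}
Let $\Omega$ be a smooth bounded convex planar domain whose boundary has positive curvature. Suppose that $c\,d^\gamma\le a\le C\,d^\gamma$, with $c,\gamma>0$. Let $m\in\{3,5,7\}$, $\tau>0$, $\mu\in\R$ and $\nu\ne0$.
\begin{enumerate}
\item If $\gamma\le m+\frac12$, data that are small in $\He_*$ give global solutions which stay small in $\He_*$ and tend to zero in $\He$.
\item If $\gamma>m+\frac12$, there are data arbitrarily small in $\He_*$ whose solutions become arbitrarily large in $\He$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case $a\ge c'd^{m+1/2}$. So Proposition \ref{deg} gives (A1), and Theorem \ref{stab} applies. In the second case (A2) holds, and Theorem \ref{instab} applies.
\end{proof}

For any $\beta'>\beta$, the damping $a=d^{3\beta'/2}$ in such a domain satisfies (A1) with $\beta'$ in place of $\beta$, and yet zero is unstable. Thus the exponent in Theorem \ref{stab} cannot be increased.

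\subsection{A membrane with an interior damper and a delayed Duffing force}

Let $\mathcal O$ be a nonempty open set whose closure lies in $\Omega$, and consider
\begin{equation}\label{duff}
u_{tt}-\Delta u+\mathbf 1_{\mathcal O}u_t+u^3(t-\tau)=0,\qquad u|_{\partial\Omega}=0 .
\end{equation}
All solutions are global. For $\tau=0$, the energy $\frac12\|U\|_\He^2+\frac14\int u^4$ is nonincreasing, whatever $\Omega$ and $\mathcal O$ are. For $\tau>0$, stability depends on the shape of the membrane.

If $\Omega$ is a disc or an ellipse, Theorem \ref{instab} applies for every $\tau>0$, however thin the undamped collar is. It also applies to the source $u^3(t)-u^3(t-\tau)$, which describes a controller that cancels the nonlinearity with a lag.

If $\Omega$ is a rectangle, Theorem \ref{stab} holds for every $\tau>0$, however small $\mathcal O$ is. Indeed, Section \ref{sec2} uses the smoothness of $\partial\Omega$ only through \eqref{cluster}. On a rectangle, this estimate follows by odd reflection from Sogge's bounds \cite{Sogge} on a flat torus. Moreover, $\|S(t)\A^{-1}\|=O(t^{-1/2})$ by \cite[Theorem 2.3]{AL} and the applications listed after it. Since $2<7/3$, assumption (A1) holds for \eqref{duff}.

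\begin{thebibliography}{99}
\bibitem{AL} N. Anantharaman and M. L\'eautaud, Sharp polynomial decay rates for the damped wave equation on the torus, \emph{Anal. PDE} 7 (2014), 159--214.
\bibitem{BB} V. M. Babich and V. S. Buldyrev, \emph{Short-Wavelength Diffraction Theory}, Springer, 1991.
\bibitem{BP} D. Baidiuk and L. Paunonen, Robustness of polynomial stability of damped wave equations, arXiv:2001.10033.
\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.
\bibitem{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of functions and operator semigroups, \emph{Math. Ann.} 347 (2010), 455--478.
\bibitem{BSSY} J. Bourgain, P. Shao, C. D. Sogge and X. Yao, On $L^p$-resolvent estimates and the density of eigenvalues for compact Riemannian manifolds, \emph{Comm. Math. Phys.} 333 (2015), 1483--1527.
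\bibitem{BGT} N. Burq, P. G\'erard and N. Tzvetkov, Two singular dynamics of the nonlinear Schr\"odinger equation on a plane domain, \emph{Geom. Funct. Anal.} 13 (2003), 1--19.
\bibitem{CBP} H. Chellaoua, Y. Boukhatem and C. Pignotti, Well-posedness and exponential stability for abstract evolution equations with delay in the nonlinear source: frictional and viscoelastic cases, arXiv:2609.08986.
\bibitem{DLP} R. Datko, J. Lagnese and M. P. Polis, An example on the effect of time delays in boundary feedback stabilization of wave equations, \emph{SIAM J. Control Optim.} 24 (1986), 152--156.
\bibitem{DSR} M. Davidow, B. Shayak and R. H. Rand, Analysis of a remarkable singularity in a nonlinear DDE, arXiv:1701.00201.
\bibitem{Fiedler} B. Fiedler, A. L\'opez Nieto, R. H. Rand, S. M. Sah, I. Schneider and B. de Wolff, Coexistence of infinitely many large, stable, rapidly oscillating periodic solutions in time-delayed Duffing oscillators, arXiv:1906.06602.
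\bibitem{JMR} J.-L. Joly, G. M\'etivier and J. Rauch, Coherent nonlinear waves and the Wiener algebra, \emph{Ann. Inst. Fourier} 44 (1994), 167--196.
\bibitem{JL} R. Joly and C. Laurent, Decay of semilinear damped wave equations: cases without geometric control condition, \emph{Ann. H. Lebesgue} 3 (2020), 1241--1289.
\bibitem{KP} V. Komornik and C. Pignotti, Energy decay for evolution equations with delay feedbacks, \emph{Math. Nachr.} 295 (2022), 377--394.
\bibitem{NP06} S. Nicaise and C. Pignotti, Stability and instability results of the wave equation with a delay term in the boundary or internal feedbacks, \emph{SIAM J. Control Optim.} 45 (2006), 1561--1585.
\bibitem{NP18} S. Nicaise and C. Pignotti, Well-posedness and stability results for nonlinear abstract evolution equations with time delays, \emph{J. Evol. Equ.} 18 (2018), 947--971.
\bibitem{NIST} F. W. J. Olver et al. (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.
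\bibitem{PP} A. Paolucci and C. Pignotti, Well-posedness and stability for semilinear wave-type equations with time delay, arXiv:2108.12786.
\bibitem{SS} H. F. Smith and C. D. Sogge, On the $L^p$ norm of spectral clusters for compact manifolds with boundary, \emph{Acta Math.} 198 (2007), 107--153.
\bibitem{Sogge} C. D. Sogge, Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds, \emph{J. Funct. Anal.} 77 (1988), 123--138.
\bibitem{WH} B. Wang and H. Hudzik, The global Cauchy problem for the NLS and NLKG with small rough data, \emph{J. Differential Equations} 232 (2007), 36--73.
\end{thebibliography}

\end{document}
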